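# Semi-Supervised Calibration With Fewer Labels Than Classes: Sharp Rates for the Under-Coverage Gap on Balanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-conditional conformal prediction calibrates one threshold per class, so it needs labeled examples from each of the $K$ classes. Recent experiments suggest that unlabeled data ease this requirement. We determine by how much, with no assumption on the score or on the distributions within classes. We require the expected shortfall below coverage $1-\alpha$, averaged over classes, to be at most $\gamma$, and we compare set size with that of an oracle that knows every classwise quantile. For balanced classes, fixed $\alpha\le 1/2$ and fixed $\gamma\in(g_r,g_{r-1})$, the minimax size ratio with $n$ labeled and $N$ unlabeled examples has order

$$1+\frac{K}{n+N}+K\exp\Big(-\Theta\big(n^r/K^{r-1}\big)\Big).$$

Here $r\ge2$, and the thresholds $g_1=\alpha(1-\alpha)>g_2=\alpha/8>\cdots$ are given explicitly by Chebyshev polynomials. A constant ratio therefore takes $\Theta(K)$ labels without unlabeled data, but only $\Theta(K^{1-1/r}\log^{1/r}K)$ labels with $K$ unlabeled examples. At 90% coverage, every tolerance strictly between 1.25 and 9 percentage points takes $\Theta(\sqrt{K\log K})$ labels. The infimum of the ratios attainable with $o(K)$ labels is exactly $(1-\alpha)/(2\gamma)$. Our method also handles unequal classes, weighted by frequency, when their proportions have known upper bounds with bounded sum.

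## 1. Introduction

Conformal prediction (CP) turns the output of a classifier into a set of labels with a coverage guarantee (Vovk et al., 2005). The usual guarantee is marginal, so a predictor with 90% coverage may miss one class in ten completely. Classwise CP prevents this by calibrating each class separately (Vovk, 2012; Sadinle et al., 2019). Its labeling cost grows linearly in the number of classes.

Zhou et al. (2025) proposed using unlabeled inputs to reduce the cost of calibration. Their method, SemiCP, imputes a nonconformity score for each unlabeled input, and they report improvements in class-conditional experiments. One of their motivations is that 100 calibration examples per ImageNet class amount to $10^5$ labels. Their theory, however, concerns marginal coverage and contains a bias term that depends on the imputation. It leaves open whether unlabeled data can change the order of the number of labels needed when there are many classes.

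In this work, we answer this question for the under-coverage gap, which is the shortfall in class-conditional coverage averaged over classes (Ding et al., 2025). Our method gives the two kinds of data different jobs. Unlabeled inputs reveal how much each threshold adds to the set size, which reduces $K$ thresholds to one budget. Labeled examples certify that the budget is large enough. The certificate uses the few classes that happen to occur repeatedly, so it works when almost all classes have no labeled example.

Our contributions are the following. Throughout, $\alpha\le1/2$ and the tolerance $\gamma<\alpha(1-\alpha)$ are fixed, and the data are i.i.d.

- **A method with a finite-sample guarantee.** Given upper bounds on the class proportions with bounded sum, it controls the frequency-weighted gap and stays within a constant factor of the oracle size. It needs $K$ unlabeled examples and $K^{1-\Omega(1)}$ labels (Theorem 1).
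- **Matching lower bounds.** For balanced classes and $\gamma\notin\{g_2,g_3,\dots\}$, we prove matching bounds for all procedures. They give the exact order of the label complexity and a polynomial separation between supervised and semi-supervised calibration (Theorem 2).
- **The exact price of a sublinear label budget.** For balanced classes, the critical factor in set size is $(1-\alpha)/(2\gamma)$ (Theorem 3).

## 2. Related work

**Conformal prediction with many classes.** Clustered CP pools classes with similar estimated score distributions, and its class-level guarantee depends on the quality of the clusters (Ding et al., 2023). Octadion et al. (2026) predict thresholds for classes that have no calibration data. Bhattacharyya et al. (2026) guarantee macro-coverage, in which over-covered classes can offset under-covered ones. The under-coverage gap allows no such offset. Han et al. (2026) study the labels needed to recover all classwise quantiles under distribution shift. We compete with those quantiles without recovering them.

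**The benefits of unlabeled data.** Besides SemiCP, the moment-calibrated method of Wang et al. (2026) uses unlabeled inputs to lower the limiting variance of coverage. The idea of using unlabeled data to control expected set size is due to Denis and Hebiri (2017), and Chzhen et al. (2021) prove semi-supervised gains for that objective. To our knowledge, no earlier result controls class-conditional under-coverage at a constant multiple of the oracle size with $o(K)$ labels and arbitrary class-conditional distributions.

**Inference from collisions.** Several of our tools come from distribution testing: collision statistics (Goldreich and Ron, 2000), splitting heavy categories (Diakonikolas and Kane, 2016), and polynomial estimators paired with moment-matching lower bounds (Raskhodnikova et al., 2009; Wu and Yang, 2019). Juditsky and Nemirovski (2002) study related one-sided tests, and Lee and Barber (2021) use repeated covariate values for distribution-free inference. Our budget search is fixed-sequence calibration (Bates et al., 2021). The uniform multiplier below comes from the randomized Markov inequality (Ramdas and Manole, 2023), and the matching adversary follows the General Lotto game (Hart, 2008).

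## 3. Preliminaries

Let $S:\mathcal X\times[K]\to\mathbb R$ be a fixed measurable score, where $K\ge2$. Let $(X,Y)\sim P$ and $\pi_y=P(Y=y)$. We observe $n\ge2$ labeled examples from $P$ and $N\ge0$ unlabeled inputs from $P_X$, all independent. The value $N=\infty$ means that $P_X$ is known.

A *procedure* maps the data, possibly at random, to functions $h_y:\mathcal X\to[0,1]$. Its prediction set $\mathcal C(x)$ contains $y$ with probability $h_y(x)$. It need not threshold the score. With the output held fixed, define

$$m_y=1-\mathbb E[h_y(X)\mid Y=y],\qquad \mathrm{Gap}(\mathcal C)=\sum_y\pi_y(m_y-\alpha)_+,\qquad \mathrm{Size}(\mathcal C)=\sum_y\mathbb E\,h_y(X).$$

For *balanced* classes, meaning $\pi_y=1/K$, Gap is the population version of the UnderCovGap metric of Ding et al. (2025).

A procedure is *$\gamma$-valid* on a family of distributions if $\mathbb E\,\mathrm{Gap}\le\gamma$ for every member. Its marginal coverage is then at least $1-\alpha-\gamma$. Moreover, the classes with coverage below $1-\alpha-t$ have expected total mass at most $\gamma/t$.

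Our benchmark is the classwise oracle, whose thresholds and size are

$$\tau_y=\min\{t:P(S(X,y)\le t\mid Y=y)\ge1-\alpha\},\qquad L^*=\sum_yP(S(X,y)\le\tau_y).$$

If $\pi_y=0$, we set $\tau_y=-\infty$ and $m_y=0$. Since size is at least marginal coverage, $L^*\ge1-\alpha$.

**Assumption 1.** Numbers $w_y>0$ are known such that $\pi_y\le w_y$ for all $y$. We write $\Lambda=\sum_yw_y$.

Known proportions, however long-tailed, give $\Lambda=1$. We assume nothing about $P_{X\mid Y}$ or about the accuracy of the classifier.

**The issue of limited labeled data.** Because $(m-\alpha)_+\le(1-\alpha)m$ on $[0,1]$, ordinary split CP is already $\alpha(1-\alpha)$-valid. We therefore assume throughout that

$$0<\alpha\le\tfrac12,\qquad 0<\gamma<\alpha(1-\alpha).$$

Split CP at a stricter level can be made $\gamma$-valid, but it must then cover examples that the oracle gives up. It may return all $K$ labels when $L^*\le1$. Classwise CP always includes every class that has no labeled example, so its size is at least $K-n$.

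## 4. Method

Section 4.1 builds a one-parameter family of sets from unlabeled data. Section 4.2 bounds the gap of any member of this family using few labels. Section 4.3 combines the two.

### 4.1 Rank score from unlabeled data

Keep the labels of $n'=\lfloor n/2\rfloor$ examples. Put all other inputs in a pool $\mathcal U=(\tilde X_1,\dots,\tilde X_M)$, where $M=N+\lceil n/2\rceil$. Define the *unlabeled rank score*

$$R(x,y)=\#\{i\le M:S(\tilde X_i,y)\le S(x,y)\}.$$

No pseudo-labels are involved. The fraction $R(x,y)/M$ estimates how much class $y$ would add to the average set size if its threshold were $S(x,y)$. For a budget $b>0$, let

$$\mathcal C_b(x)=\{y:R(x,y)\le V\,Mb\,w_y/\Lambda\},\tag{1}$$

where $V\sim\mathrm{Unif}(0,2)$ is drawn afresh for each test input.

Lemma 1 shows that $\mathcal C_b$ has size at most about $b$ and gap at most about $\Lambda(1-\alpha)L^*/(2b)$. A constant multiple of $L^*$ is thus a sufficient budget. Since $L^*$ is unknown, the labeled data must tell us when the budget is large enough.

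### 4.2 Certifying the gap from label collisions

A class with $d$ labeled examples gives an unbiased estimate of any polynomial of degree $d$ in its miscoverage. We therefore bound the positive part by a polynomial. Call $p(z)=\sum_{d=0}^r\beta_dz^d$ an *$(r,g,H)$-majorant*, where $r\ge1$ and $H>0$, if

$$z_+\le p(z)\le g+Hz_+\qquad\text{for all }z\in[-\alpha,1-\alpha].\tag{2}$$

Let $T_r$ be the Chebyshev polynomial of the first kind, and define

$$Q_r(m)=\frac{1+T_r(2m/\alpha-1)}2,\qquad g_r=\max_{\alpha\le m\le1}\frac{m-\alpha}{Q_r(m)}.\tag{3}$$

By Lemma 2, $g_rQ_r(\alpha+z)$ is a majorant with $g=g_r$, and $g_r$ decreases strictly to zero with $g_r\le\alpha/r^2$. For $r=2$ this majorant is $\alpha/8+z/2+z^2/(2\alpha)$.

Fix a majorant and a tuning constant $\varepsilon\in(0,1/2]$. Set

$$B=1+\sum_{d=1}^rd!\,|\beta_d|,\quad D=8(\Lambda+1)B,\quad a=\frac\varepsilon K,\quad \nu=\frac{\min(n,K)}D,\quad\lambda=\nu a.$$

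Split class $y$ into $J_y=\lceil w_y/a\rceil$ cells, and let $J=\sum_yJ_y$. Each cell then has probability at most $a$, and $aJ\le\Lambda+\varepsilon$.

Draw $n_0\sim\mathrm{Poi}(\nu)$. Assign each of the first $n_0$ labeled examples to a uniformly random cell of its class, and let $I_j$ be the set of examples in cell $j$. For a predictor $\mathcal C$ with inclusion probabilities $h$, define the *collision certificate*

$$\widehat\Phi(\mathcal C)=aJ\beta_0+a\sum_{j=1}^J\sum_{d=1}^r\frac{d!\,\beta_d}{\lambda^d}\,\mathbf 1\{|I_j|=d\}\prod_{i\in I_j}\big(1-h_{Y_i}(X_i)-\alpha\big).\tag{4}$$

Its accuracy is governed by

$$\kappa=\frac{\min(n,K)^r}{K^{r-1}},\qquad \delta=2\exp\Big(-\frac{\varepsilon^{r+1}}{D^{r+2}}\,\kappa\Big).$$

For balanced classes and $r\le n\le K$, $\kappa$ has the order of the expected number of classes that occur $r$ times.

### 4.3 Semi-supervised calibration

Let $b_\ell=K(1+\varepsilon)^{-\ell}$, and let $\ell_{\max}$ be the first index with $b_\ell\le\varepsilon$. Put $\mathcal C^0\equiv[K]$ and $\mathcal C^\ell=\mathcal C_{b_\ell}$ for $\ell\ge1$.

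**Algorithm 1.**

1. If $\delta>\varepsilon$ or $n_0>n'$, return $\mathcal C^0$.
2. For $\ell=1,\dots,\ell_{\max}$ in turn: if $\widehat\Phi(\mathcal C^\ell)>\gamma-3\varepsilon$, return $\mathcal C^{\ell-1}$.
3. Return $\mathcal C^{\ell_{\max}}$.

**Theorem 1 (Validity and size).** *Let $p$ be an $(r,g,H)$-majorant with $\Lambda g<\gamma$, and let*

$$\rho>\frac{\Lambda H(1-\alpha)}{2(\gamma-\Lambda g)}.$$

*There are $\varepsilon,c,C>0$, depending only on $\alpha,\gamma,\Lambda,\rho$ and the majorant, with the following property. For all $K,n\ge2$, all finite $N$, every score and every $P$ satisfying Assumption 1, Algorithm 1 obeys*

$$\mathbb E\,\mathrm{Gap}\le\gamma,\qquad \mathbb P(\mathrm{Gap}>\gamma)\le2e^{-c\kappa},\qquad \mathbb E\,\mathrm{Size}\le\rho L^*+\frac{CK}{n+N}+CKe^{-c\kappa}.$$

The proof is in Appendix B.1. The theorem applies to the Chebyshev majorant of any degree $r$ with $\Lambda g_r<\gamma$, and every $r>\sqrt{\Lambda\alpha/\gamma}$ qualifies. With $N\ge K$ and a large enough multiple of $K^{1-1/r}\log^{1/r}K$ labels, the expected size is $O(L^*)$.

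## 5. Optimality

### 5.1 Minimax setup

We now compare Algorithm 1 with all procedures. Define

$$\rho^*(n,N,K)=\sup_{(\mathcal X,S)}\ \inf_{\text{procedures}}\ \sup_{P\text{ balanced}}\frac{\mathbb E\,\mathrm{Size}}{L^*},$$

where the infimum is over procedures that are $\gamma$-valid for all balanced $P$. Returning every label shows that $\rho^*\le2K$.

### 5.2 Results

**Unlabeled data reduce the label complexity by a power of $K$.**

**Theorem 2 (Minimax size ratio).** *Let $r\ge2$ and $g_r<\gamma<g_{r-1}$. There are $c,C>0$, depending only on $\alpha$ and $\gamma$, such that for all $K,n\ge2$ and $0\le N\le\infty$,*

$$c\Big[1+\frac K{n+N}+Ke^{-Cn^r/K^{r-1}}\Big]\le\rho^*(n,N,K)\le C\Big[1+\frac K{n+N}+Ke^{-cn^r/K^{r-1}}\Big].$$

The proof is in Appendix B.2. When $N=0$, a bounded ratio is possible exactly when $n=\Omega(K)$. The instances that force this have top-1 accuracy above $1-\alpha$, and their oracle sets are singletons.

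When $N\ge K$, a large multiple of $K^{1-1/r}\log^{1/r}K$ labels gives a bounded ratio. A small multiple leaves the ratio at least $c\sqrt K$, even if $P_X$ is known. For $\alpha=0.1$, the first two regimes are as follows.

| Tolerance $\gamma$ | Labels for a bounded ratio, $N=0$ | Labels for a bounded ratio, $N\ge K$ |
|---|---|---|
| $1.25\%<\gamma<9\%$ | $\Theta(K)$ | $\Theta(K^{1/2}\log^{1/2}K)$ |
| $g_3\approx0.516\%<\gamma<1.25\%$ | $\Theta(K)$ | $\Theta(K^{2/3}\log^{1/3}K)$ |

**A sublinear label budget has an exact price in set size.**

**Theorem 3 (Sharp constant).** *Let $\rho_0=(1-\alpha)/(2\gamma)$.*

*(a) For every $\rho>\rho_0$ there are $\zeta,C>0$ such that $\rho^*(n,N,K)\le\rho$ whenever $K\ge C$, $N\ge CK$ and $n\ge K^{1-\zeta}$.*

*(b) For every $\rho<\rho_0$ there is $c>0$ such that $\rho^*(n,N,K)>\rho$ whenever $n\le cK$, even if $N=\infty$.*

The proof is in Appendix B.3. The simple sets (1) thus reach the best constant available to any procedure with $o(K)$ labels.

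**Averaging over classes and information on proportions are both needed.** Without either one, a bounded ratio again takes $\Omega(K)$ labels.

**Proposition 4.** *Let $\Delta=1-\alpha-\gamma$ and $N=\infty$. In each case below, there is a score for which every such procedure has the stated size on some $P$ with $L^*=1$.*

*(a) If $\mathbb E\,m_y\le\alpha+\gamma$ for every $y$ and every balanced $P$, then $\mathbb E\,\mathrm{Size}\ge(K-1)(\Delta-2n/K)$.*

*(b) If the procedure is $\gamma$-valid for all class proportions, then $\mathbb E\,\mathrm{Size}\ge\frac\Delta2\big\lfloor K/\lceil2n/\Delta\rceil\big\rfloor$.*

The elementary proofs are in Appendix B.4.

## 6. Conclusion

For balanced classes, unlabeled data provably lower the number of labels needed to control the under-coverage gap at a constant multiple of the oracle size. The requirement falls from $\Theta(K)$ to $\Theta(K^{1-1/r}\log^{1/r}K)$ when $g_r<\gamma<g_{r-1}$. Unlabeled inputs supply the cost of every threshold. Labels are still needed to detect whether errors concentrate in particular classes, and the Chebyshev thresholds determine how many.

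**Limitations.** We assume i.i.d. data and bounds on the class proportions. We control average under-coverage, and over-coverage is penalized only through set size. Theorem 2 excludes the critical values $\gamma=g_r$, and we do not determine the best constant at each fixed exponent. The worst-case constants are large: for $\alpha=0.1$ and $\gamma=0.025$, the quadratic certificate gives any $\rho>180$, while $\rho_0=18$. We report no experiments and claim no practical gain at a particular $K$.

# Supplementary Material

## A. Notation and Lemmas

Let $R_y=\#\{i\le M:S(\tilde X_i,y)\le\tau_y\}$ and $\widehat L=\sum_yR_y/M$. Then $\widehat L$ is a function of $\mathcal U$, and $\mathbb E\widehat L=L^*$.

**Lemma 1 (Rank sets).** *There is a function $Z\ge0$ of $\mathcal U$, with $\mathbb EZ\le C_\varepsilon K/M$ and $C_\varepsilon$ depending only on $\varepsilon$, such that for all $b>0$,*

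$$\mathrm{Gap}(\mathcal C_b)\le\frac{\Lambda(1-\alpha)\widehat L}{2b},\qquad \mathrm{Size}(\mathcal C_b)\le(1+\varepsilon)b+Z.$$

*Proof.* If $S(x,y)\le\tau_y$, then $R(x,y)\le R_y$. In that case $y\in\mathcal C_b(x)$ with probability at least $1-\eta_y$, where $\eta_y=\min\{1,\Lambda R_y/(2Mbw_y)\}$. Hence $1-m_y\ge(1-\alpha)(1-\eta_y)$, which gives $(m_y-\alpha)_+\le(1-\alpha)\eta_y$. Multiplying by $\pi_y\le w_y$ and summing proves the first bound.

For the second bound, let $X$ be a fresh input and define

$$Z_y=\max_{0\le j<M}\big(M\,\mathbb P(R(X,y)\le j\mid\mathcal U)-(1+\varepsilon)j\big)_+.$$

Then $\mathbb P(R(X,y)\le t\mid\mathcal U)\le((1+\varepsilon)t+Z_y)/M$ for all $t\ge0$, the case $t\ge M$ being trivial. Take $t=VMbw_y/\Lambda$, use $\mathbb EV=1$ and sum over $y$. This gives the size bound with $Z=\sum_yZ_y/M$.

It remains to bound $\mathbb EZ_y$. Let $G$ be the distribution function of $S(X,y)$, and represent $S(\tilde X_i,y)=G^{-1}(U_i)$ with i.i.d. uniform $U_i$. The event $R(X,y)\le j$ equals $\{S(X,y)<G^{-1}(U_{(j+1)})\}$. Its conditional probability is at most $U_{(j+1)}$, even when there are ties.

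For $s\ge0$, put $u=(s+(1+\varepsilon)j)/M$. If $u<1$, a Chernoff bound gives

$$\mathbb P(U_{(j+1)}>u)=\mathbb P(\mathrm{Bin}(M,u)\le j)\le e^{\varepsilon j-Mu(1-e^{-\varepsilon})}\le e^{-3\varepsilon s/4-\varepsilon^2j/4}.$$

The last step uses $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon/2)$ and $\varepsilon\le1/2$. If $u\ge1$, the probability is zero. Summing over $j$ bounds $\mathbb P(Z_y>s)$, and integrating over $s$ gives $\mathbb EZ_y\le C_\varepsilon$. ∎

**Lemma 2 (Chebyshev majorant).** *The polynomial $g_rQ_r(\alpha+z)$ is an $(r,g_r,H_r)$-majorant with $H_r=g_r(Q_r(1)-1)/(1-\alpha)$. The sequence $g_r$ is strictly decreasing, $g_r\le\alpha/r^2$, and*

$$g_1=\alpha(1-\alpha),\qquad g_2=\frac\alpha8,\qquad g_3=\frac{2-\sqrt3}{3\sqrt3}\,\alpha.$$

*Proof.* On $[0,\alpha]$ we have $0\le Q_r\le1$, which gives (2) for $z\le0$. For $z\ge0$, the lower bound in (2) follows from the definition of $g_r$. The upper bound holds because $Q_r$ is convex on $[\alpha,1]$ and $Q_r(\alpha)=1$.

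Substituting $m=\alpha\cosh^2t$ turns the ratio in (3) into $\alpha\sinh^2t/\cosh^2(rt)$. For $t>0$ this is strictly decreasing in $r$. It is at most $\alpha/r^2$, since $\cosh(rt)\ge\sinh(rt)\ge r\sinh t$.

Finally, put $m=\alpha(1+s)$. Then $Q_1=1+s$, $Q_2=(1+2s)^2$ and $Q_3=(1+s)(1+4s)^2$. The ratio $\alpha s/Q_r$ is largest at $s=1/\alpha-1$, $s=1/2$ and $s=(\sqrt3-1)/4$, respectively. ∎

**Lemma 3 (Certificate).** *Suppose Assumption 1 holds, and compute (4) from the first $n_0$ terms of an infinite i.i.d. labeled sequence. For every fixed predictor $\mathcal C$ there is a number $\Phi(\mathcal C)$ such that*

$$\mathrm{Gap}(\mathcal C)\le\Phi(\mathcal C)\le(\Lambda+\varepsilon)g+H\,\mathrm{Gap}(\mathcal C),\qquad \mathbb P\big(|\widehat\Phi(\mathcal C)-\Phi(\mathcal C)|>2\varepsilon\big)\le\delta.$$

*Proof.* For a cell $j$ of class $y$, put $t_j=\pi_y/(aJ_y)\in[0,1]$ and $z_j=t_j(m_y-\alpha)\in[-\alpha,1-\alpha]$. Then $\mathrm{Gap}=a\sum_j(z_j)_+$. Define $\Phi=a\sum_jp(z_j)$. The two deterministic inequalities follow from (2) and $aJ\le\Lambda+\varepsilon$.

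Write $\widehat\Phi=aJ\beta_0+a\sum_jW_j$, where $W_j$ is the sum over $d$ in (4). By Poisson splitting, the cells are independent and $|I_j|\sim\mathrm{Poi}(\lambda t_j)$. Given $|I_j|$, the factors in the product are independent, lie in $[-1,1]$ and have mean $m_y-\alpha$. Therefore

$$\mathbb EW_j=e^{-\lambda t_j}\big(p(z_j)-\beta_0\big).$$

Since $|p(z_j)-\beta_0|\le B$ and $\lambda\le\varepsilon/D$, the bias satisfies $|\mathbb E\widehat\Phi-\Phi|\le aJB\lambda\le\varepsilon$.

At most one term of $W_j$ is nonzero, and $\mathbb P(|I_j|=d)\le\lambda^d$. As $\lambda\le1$, it follows that

$$|W_j|\le B\lambda^{-r},\qquad \mathbb EW_j^2\le\sum_{d=1}^r(d!\,\beta_d)^2\lambda^{-d}\le B^2\lambda^{-r}.$$

Bernstein's inequality now gives

$$\mathbb P\big(|\widehat\Phi-\mathbb E\widehat\Phi|>\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2\lambda^r}{a\,(2(\Lambda+1)B^2+B)}\Big)\le2\exp\Big(-\frac{\varepsilon^2\lambda^r}{aD^2}\Big).$$

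The right side equals $\delta$, because $\lambda^r/a=\varepsilon^{r-1}\kappa/D^r$. ∎

**Lemma 4 (Equal power sums).** *Let $s\ge1$ and $\gamma<g_s$. There are an integer $q$ and vectors $u\in(0,\alpha)^q$ and $v\in(0,1)^q$ such that*

$$\sum_iu_i^d=\sum_iv_i^d\quad(1\le d\le s),\qquad \frac1q\sum_i(v_i-\alpha)_+>\gamma.$$

*Proof.* Let $x_i=\alpha(1-\cos(i\pi/s))/2$ for $0\le i\le s$. Then $Q_s(x_i)=1$ if $s-i$ is even, and $Q_s(x_i)=0$ otherwise. Let $x_{s+1}\in(\alpha,1]$ attain the maximum that defines $g_s$.

The divided-difference weights $\omega_i=1/\prod_{j\ne i}(x_i-x_j)$ have sign $(-1)^{s+1-i}$. They satisfy $\sum_i\omega_if(x_i)=0$ for every polynomial $f$ of degree at most $s$. Let $\mu_0$ and $\mu_1$ be the negative and positive parts of this signed measure, normalized by their common mass. They have the same first $s$ moments.

The polynomial $Q_s$ equals 1 on the support of $\mu_0$. It vanishes on the support of $\mu_1$ except at $x_{s+1}$. Hence $\mu_1(\{x_{s+1}\})\,Q_s(x_{s+1})=1$, and so $\int(m-\alpha)_+\,d\mu_1=g_s>\gamma$.

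Now move $x_0,\dots,x_s$ to nearby rationals in $(0,\alpha)$, move $x_{s+1}$ to a nearby rational in $(\alpha,1)$, and recompute the weights. The moments still agree exactly, the masses are rational, and the strict inequality persists by continuity. Let $q$ be a common denominator of the masses. List the atoms of $\mu_0$ and $\mu_1$ with the corresponding multiplicities to obtain $u$ and $v$. ∎

## B. Proofs

### B.1 Proof of Theorem 1

Choose $\varepsilon\in(0,1/2]$ small enough that $\gamma'=\gamma-(\Lambda+\varepsilon)g-5\varepsilon$ is positive and

$$(1+\varepsilon)^2A+3\varepsilon\le\rho,\qquad\text{where }A=\frac{\Lambda H(1-\alpha)}{2\gamma'}.$$

Take $c=\varepsilon^{r+1}/D^{r+2}$, so that $\delta=2e^{-c\kappa}$. If $\delta>\varepsilon$, the output has gap zero and size $K\le K\delta/\varepsilon$, and all claims hold. Assume from now on that $\delta\le\varepsilon$.

Consider the idealized algorithm that has an infinite labeled sequence and skips step 1. Write its output as $\mathcal C^{\hat\ell}$. The actual output differs only when $n_0>n'$, and it then has gap zero and size $K$. Since $n'\ge2\nu$ and $\nu\ge\kappa/D$, this event has probability at most $e^{-\nu/3}\le\delta$.

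Condition on $\mathcal U$. The predictors $\mathcal C^\ell$ are then fixed, so Lemma 3 applies to each of them.

*Validity.* The sets are nested, so $\mathrm{Gap}(\mathcal C^\ell)$ is nondecreasing in $\ell$, and it is zero at $\ell=0$. Let $\ell^\circ$ be the first index at which it exceeds $\gamma-\varepsilon$. If there is none, there is nothing to prove. The event $\hat\ell\ge\ell^\circ$ implies

$$\widehat\Phi(\mathcal C^{\ell^\circ})\le\gamma-3\varepsilon<\Phi(\mathcal C^{\ell^\circ})-2\varepsilon,$$

which has probability at most $\delta$. Thus $\mathbb P(\mathrm{Gap}>\gamma-\varepsilon)\le\delta$. Since $\mathrm{Gap}\le1$, we get $\mathbb E\,\mathrm{Gap}\le\gamma-\varepsilon+\delta\le\gamma$.

*Size.* Let $\ell<\ell_{\max}$. If $b_{\ell+1}\ge A\widehat L$, Lemmas 1 and 3 give

$$\Phi(\mathcal C^{\ell+1})\le(\Lambda+\varepsilon)g+\gamma'=\gamma-5\varepsilon,$$

so $\mathbb P(\hat\ell=\ell\mid\mathcal U)\le\delta$. Otherwise $b_\ell<(1+\varepsilon)A\widehat L$. Together with $b_{\ell_{\max}}\le\varepsilon$ and $\sum_\ell b_\ell\le2K/\varepsilon$, this yields

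$$\mathbb E[b_{\hat\ell}\mid\mathcal U]\le(1+\varepsilon)A\widehat L+\varepsilon+2K\delta/\varepsilon.$$

By Lemma 1, $\mathrm{Size}(\mathcal C^\ell)\le(1+\varepsilon)b_\ell+Z$ for $\ell\ge1$. The same holds for $\ell=0$, because $b_0=K$. Taking expectations and adding the event $n_0>n'$ gives

$$\mathbb E\,\mathrm{Size}\le(1+\varepsilon)^2AL^*+\tfrac32\varepsilon+C_\varepsilon K/M+(3/\varepsilon+1)K\delta.$$

The claim follows from $L^*\ge1/2$ and $M\ge(n+N)/2$. ∎

### B.2 Proof of Theorem 2

For the upper bound, apply Theorem 1 with $w_y=1/K$ and the majorant of Lemma 2, and divide by $L^*\ge1/2$. If $n>K$, the term $Ke^{-c\kappa}=Ke^{-cK}$ is bounded. If $N=\infty$, simulate $K$ unlabeled inputs from $P_X$.

For the lower bound, it suffices to establish each of the three terms separately. All constants below depend only on $\alpha$ and $\gamma$.

**Step 1: the constant term.** Take $X=Y$ and $S(x,y)=\mathbf 1\{x\ne y\}$, so that $L^*=1$. Size is at least marginal coverage, and hence $\rho^*\ge1-\alpha-\gamma\ge1/4$. This also proves the other two bounds wherever those terms are bounded by a constant. In particular, we may assume that $K$ exceeds any fixed constant.

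**Step 2: the collision term.** We may assume $n\le K$. Take $q,u,v$ from Lemma 4 with $s=r-1$.

*Construction.* Form $F=\lfloor K/q\rfloor$ blocks of $q$ classes, and let $\mathcal X=\{0,1,\dots,F+1\}$. Classes in block $f$ have *home* $f$, and the leftover classes have home $F+1$. Set $S(x,y)=0$ if $x$ is the home of $y$, and $S(x,y)=1$ otherwise.

Let $Y$ be uniform. Given $Y=y$, the input is $0$ with probability $\theta_y$ and is the home of $y$ otherwise. Leftover classes have $\theta_y=0$. Under prior 0, the values of $\theta$ in each block are an independent uniformly random permutation of $u$. Prior 1 uses $v$ in the same way. Write $\mathbb E_0$ and $\mathbb E_1$ for the corresponding expectations.

Since $\sum_iu_i=\sum_iv_i$, all these distributions have the same $P_X$. Unlabeled data therefore act only as independent randomness. Under prior 0, every $\tau_y$ is zero, so $L^*\le q$.

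*What validity forces.* Let $\bar h=K^{-1}\sum_yh_y(0)$. Since $m_y\ge\theta_y(1-h_y(0))\ge\theta_y-h_y(0)$, under prior 1 we have

$$\mathrm{Gap}\ge\frac FK\sum_i(v_i-\alpha)_+-\bar h.$$

For large $K$, the first term is at least $\gamma+\Delta_1$ for some constant $\Delta_1>0$. Every $\gamma$-valid procedure thus has $\mathbb E_1\bar h\ge\Delta_1$. Under either prior,

$$\mathrm{Size}\ge K\bar h\,P(X=0)\ge K\bar h\,\bar u/2,\tag{5}$$

where $\bar u$ is the mean of the entries of $u$.

*Comparing the priors.* Suppose we observe $\mathrm{Poi}(2n)$ labeled examples, and let $\lambda_1=2n/K\le2$. For class $y$, let $i_y$ count the examples at $0$ and $j_y$ those at home. The blocks are independent, and the leftover classes have the same law under both priors. For $e\in\{0,1\}$, the counts in one block have probability mass function

$$\psi_e(i,j)=\frac{\exp(-q\lambda_1)\,\lambda_1^k}{\prod_yi_y!\,j_y!}\ \mathbb E_e\prod_y\theta_y^{i_y}(1-\theta_y)^{j_y},\qquad k=\sum_y(i_y+j_y).$$

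The last expectation is one symmetric polynomial of degree at most $k$, evaluated at $u$ or at $v$. By Newton's identities, it depends only on the power sums of order at most $k$. Hence $\psi_0=\psi_1$ when $k\le r-1$.

For every $k$ we have $\psi_1/\psi_0\le\eta^{-k}$, where $\eta=\min_i\min(u_i,1-u_i)>0$. The total $k$ is $\mathrm{Poi}(q\lambda_1)$. The likelihood ratio $\mathcal L$ of all the counts therefore satisfies

$$\mathbb E_0\mathcal L^2=\Big(\mathbb E_1\frac{\psi_1}{\psi_0}\Big)^F\le\Big(1+\sum_{k\ge r}\frac{(q\lambda_1/\eta)^k}{k!}\Big)^F\le\exp\big(Cn^r/K^{r-1}\big).$$

*Conclusion.* Order the Poisson sample at random and run the procedure on its first $n$ examples. Let $\bar h'$ be the resulting value of $\bar h$, with $\bar h'=0$ if there are fewer than $n$ examples. Since $\mathbb P(\mathrm{Poi}(2n)\ge n)\ge1/2$, we have $\mathbb E_1\bar h'\ge\Delta_1/2$. Also $\mathbb E_0\bar h'\le\mathbb E_0\bar h$. By Cauchy–Schwarz and $0\le\bar h'\le1$,

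$$\Delta_1^2/4\le\big(\mathbb E_0[\bar h'\mathcal L]\big)^2\le\mathbb E_0\bar h\cdot\mathbb E_0\mathcal L^2.$$

By (5), some distribution in the support of prior 0 then has

$$\frac{\mathbb E\,\mathrm{Size}}{L^*}\ge\frac{\bar u\Delta_1^2}{8q}\,K\exp\big(-Cn^r/K^{r-1}\big).$$

**Step 3: the total-sample term.** We may assume that $N$ is finite. Put $M_0=n+N$, and reveal all $M_0$ labels to the procedure, which can only help it.

*Construction.* Fix $\phi\in(\gamma/(1-\alpha),\alpha)$. Call the first $k=\lfloor\phi K\rfloor$ classes *hard* and the others *easy*. Each hard class has an independent hidden offset $\theta_y$ with density $e^\theta\mathbf 1\{\theta<0\}$.

Let $Y$ be uniform. If $Y$ is easy, $X$ is the symbol $Y$. If $Y$ is hard, $X\in\mathbb R^k$ has coordinates

$$X_y=\theta_y+\mathbf 1\{Y\ne y\}E_y,$$

where the $E_y$ are fresh independent standard exponentials. Set $S(x,y)=e^{x_y}$ if $x\in\mathbb R^k$ and $y$ is hard. Set $S(x,y)=0$ if $x$ is the symbol $y$, and $S(x,y)=1$ in all other cases.

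The oracle thresholds are $e^{\theta_y}$ for hard classes and $0$ for easy ones. The oracle set is almost surely $\{Y\}$, so $L^*=1$. The lowest-scoring label is correct whenever $Y$ is easy, which has probability above $1-\alpha$.

*What validity forces.* Validity gives $\mathbb P(Y\in\mathcal C(X)\mid Y\text{ hard})\ge1-\alpha-\gamma K/k$. For large $K$ this is at least a constant $\Delta_2>0$. By Step 1, we may assume $M_0\le\Delta_2k/2$.

Let $\mathcal D$ consist of the data and the randomness used in calibration. Let $\mathcal N$ be the set of hard classes that do not occur in the data. Then $|\mathcal N|\ge k/2$, and

$$\chi:=\mathbb P(Y\in\mathcal C(X)\mid\mathcal D,\,Y\in\mathcal N)\quad\text{satisfies}\quad\mathbb E\chi\ge\Delta_2-M_0/k\ge\Delta_2/2.$$

*The posterior.* Let $M_1\le M_0$ be the number of hard examples. For $y\in\mathcal N$, let $\mu_y$ be the minimum of $0$ and the $M_1$ observed values of coordinate $y$. Given $\mathcal D$, the offsets are independent, and for $y\in\mathcal N$ the offset $\theta_y$ has density

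$$f_y(t)=(M_1+1)\,e^{-(M_1+1)(\mu_y-t)}\,\mathbf 1\{t<\mu_y\}.$$

This is the predictive density of the test coordinate $X_y$ when $Y=y$. When $Y$ is another hard class, the predictive density is $\int_{-\infty}^tf_y(\theta)e^{\theta-t}\,d\theta$. This is positive everywhere and equals $f_y(t)/(M_1+2)$ for $t<\mu_y$. The ratio of the two densities is thus $(M_1+2)\mathbf 1\{t<\mu_y\}$.

Consequently, given $\mathcal D$, $X$ and $Y\in\mathcal N$, the label $Y$ is uniform on $\mathcal R=\{y\in\mathcal N:X_y<\mu_y\}$. Given only $\mathcal D$ and $Y\in\mathcal N$,

$$|\mathcal R|\sim1+\mathrm{Bin}\Big(|\mathcal N|-1,\frac1{M_1+2}\Big),\qquad\text{so}\qquad\mathbb E\frac1{|\mathcal R|}\le\frac{M_0+2}{|\mathcal N|}.$$

*Conclusion.* Under the same conditioning, Cauchy–Schwarz gives

$$\chi=\mathbb E\frac{|\mathcal C(X)\cap\mathcal R|}{|\mathcal R|}\le\mathbb E\sqrt{\frac{|\mathcal C(X)|}{|\mathcal R|}}\le\sqrt{\mathbb E|\mathcal C(X)|\cdot\frac{M_0+2}{|\mathcal N|}}.$$

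Since $\mathbb P(Y\in\mathcal N\mid\mathcal D)=|\mathcal N|/K$, the size averaged over the prior satisfies

$$\mathbb E\,\mathrm{Size}\ge\mathbb E\frac{|\mathcal N|^2\chi^2}{K(M_0+2)}\ge\frac{k^2\Delta_2^2}{16K(M_0+2)}\ge\frac{cK}{n+N}.$$

Some value of $\theta$ attains at least this average. ∎

### B.3 Proof of Theorem 3

**(a)** Choose $\rho'\in(\rho_0,\rho)$, and then $g\in(0,\gamma)$ with $\rho'>(1-\alpha)/(2(\gamma-g))$. By the Weierstrass theorem, some polynomial of degree $r\ge1$ satisfies $z_+\le p(z)\le z_++g$ on $[-\alpha,1-\alpha]$. It is an $(r,g,1)$-majorant.

Take $\zeta=1/(2r)$. Then $n\ge K^{1-\zeta}$ implies $\kappa\ge\sqrt K$. Theorem 1 with $\Lambda=1$ gives

$$\rho^*\le\rho'+2CK/N+2CKe^{-c\sqrt K}.$$

This is at most $\rho$ once $K$ and $N/K$ are large. The case $N=\infty$ follows by simulating unlabeled inputs.

**(b)** Let $t=2\gamma/(1-\alpha)$, so that $t<2\alpha\le1$. Fix an integer $q$, and assume $K\ge2q/t$.

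*Construction.* Form $\lfloor K/q\rfloor$ blocks of $q$ classes, and index the classes of block $f$ as $(f,i)$ with $i\in\mathbb Z_q$. The input space consists of a point $0$ and one point for each class, carrying the same name as the class. Set

$$S((f,j),(f,i))=(j-i)\bmod q\in\{0,\dots,q-1\}.$$

A leftover class has score $0$ at its own point. All other scores equal $q$.

Each block has an independent hidden shift $\sigma_f$. With probability $t$ it is uniform on $\{0,\dots,q-1\}$, and otherwise it is $0$. Let $Y$ be uniform. Class $(f,i)$ produces the input $0$ with probability $\alpha$, and $(f,i+\sigma_f)$ otherwise. A leftover class always produces its own point.

The marginal $P_X$ does not depend on the shifts. It gives mass $(1-\alpha)/K$ to each $(f,j)$ and mass at least $\alpha/2$ to $0$. The oracle threshold of $(f,i)$ is $\sigma_f$, so this class contributes $(1-\alpha)(\sigma_f+1)/K$ to $L^*$. Averaging over the shifts gives

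$$\mathbb EL^*\le(1-\alpha)(1+tq/2)+1\le\gamma q+2.\tag{6}$$

*Blocks without labeled examples.* Let $\mathcal D$ be as in B.2. Consider $y=(f,i)$ in a block with no labeled example. Given $\mathcal D$, the shift $\sigma_f$ still has its prior law. We have

$$m_y-\alpha=(1-\alpha)\big(1-h_y(f,i+\sigma_f)\big)-\alpha h_y(0).$$

Writing $\Sigma_y=\sum_jh_y(f,j)$, it follows that

$$\mathbb E[(m_y-\alpha)_+\mid\mathcal D]\ge(1-\alpha)\,t\,(1-\Sigma_y/q)-\alpha h_y(0).$$

The contribution $s_y$ of class $y$ to the size is a function of $\mathcal D$, and $s_y\ge(1-\alpha)\Sigma_y/K+\alpha h_y(0)/2$. Since $tK/q\ge2$, we obtain

$$\mathbb E[(m_y-\alpha)_+\mid\mathcal D]\ge2\gamma-\frac{tK}q\,s_y.$$

*Conclusion.* At least $K-(n+1)q$ classes lie in such blocks. Summing over them, dividing by $K$ and using validity gives

$$\gamma\ge2\gamma\Big(1-\frac{(n+1)q}K\Big)-\frac tq\,\mathbb E\,\mathrm{Size}.$$

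The worst-case ratio is at least the ratio of the prior averages. With (6), this yields

$$\rho^*\ge\frac{(1-\alpha)\,q}{2(\gamma q+2)}\Big(1-\frac{2(n+1)q}K\Big).$$

Choose $q$ so that the first factor exceeds $\rho$. Then choose $c$ so small that $2\le n\le cK$ implies both $K\ge2q/t$ and that the product exceeds $\rho$. ∎

### B.4 Proof of Proposition 4

**(a)** Let $X=Y$ be uniform on $[K]$, with $S(x,y)=\mathbf 1\{x\ne y\}$. Then $L^*=1$. For $x\ne y$, swapping the labels $x$ and $y$ gives another balanced distribution with the same $P_X$. Under it, the requirement for class $y$ reads $\mathbb E\,h_y(x)\ge\Delta$. The two labeled samples are within total variation distance $2n/K$. Hence $\mathbb E\,h_y(x)\ge\Delta-2n/K$ under the original distribution. Sum over the $K(K-1)$ pairs and divide by $K$.

**(b)** Let $F=\lceil2n/\Delta\rceil$ and $q=\lfloor K/F\rfloor$. We may assume $q\ge1$. Let $X$ be uniform on $[F]$, and attach a disjoint group of $q$ classes to each input. Set $S(x,y)=0$ if $y$ is attached to $x$, and $S(x,y)=1$ otherwise. For each input, independently choose one attached class uniformly at random to be its label.

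Then $P_X$ is fixed and $L^*=1$. At an input absent from the labeled sample, the label is still uniform on its $q$ candidates. Averaging marginal coverage over the random choices gives $\Delta\le n/F+\mathbb E\,\mathrm{Size}/q$. Hence some choice has $\mathbb E\,\mathrm{Size}\ge\Delta q/2$. ∎
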